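# Two Vectors Are Necessary and Sufficient for Optimal Stochastic Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated variance reduced methods (e.g., Katyusha) minimize smooth convex finite sums with an optimal number of gradient evaluations, but they keep several auxiliary vectors. Later methods such as FSVRG were designed to keep fewer. We determine the minimum number of stored vectors, counting the iterate itself, and show that it is two. First, we propose a two-vector variance reduced gradient (TVRG) method, which has the storage of SGD with momentum. It matches the complexity of the best accelerated methods on strongly convex and non-strongly convex composite problems. Second, we prove that a method with one vector needs polynomially many steps in $1/\epsilon$, even for two components and a condition number close to one. The lower bound allows every ordering of the components and all real step sizes and rescalings, including those chosen with full knowledge of the problem. For condition number $1+\delta$, we also show that the best error of $N$ steps with one vector is $N^{-\Theta(\log(1/\delta))}$.

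## 1 Introduction

This paper studies the storage needed to solve

$$\min_{x\in\mathbb R^d}\ \phi(x):=f(x)+g(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

where each $f_i$ is convex and $L$-smooth, and $g$ is a proper closed convex function with an available proximal operator. We assume that a minimizer $x_\star$ exists, and write $R$ for its distance from the starting point. As in [1], we distinguish two smooth cases.

- Case 1: $\phi$ is $\mu$-strongly convex, with condition number $\kappa=L/\mu$ (e.g., ridge regression).
- Case 2: $\phi$ is only convex (e.g., Lasso).

Stochastic gradient descent (SGD) stores one vector and has sublinear guarantees. Variance reduction improves the complexity in Case 1 to $\mathcal O((n+\kappa)\log(1/\epsilon))$ by using more memory. SAGA [3] keeps a table of $n$ gradients. SVRG [2] keeps three vectors: the iterate, a snapshot, and the full gradient at the snapshot. SARAH [4] can be arranged to keep two.

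Katyusha [5] adds momentum and replaces $\kappa$ by $\sqrt{n\kappa}$. This is essentially optimal. In high dimension, and for large $\kappa$ and small $\epsilon$, every randomized method needs $\Omega(n+\sqrt{n\kappa}\log(1/\epsilon))$ evaluations in Case 1. In Case 2 it needs $\Omega(n+\sqrt{nLR^2/\epsilon})$ [6].

Katyusha stores five vectors, including its running average. Shang, Liu, Cheng and Zhuo [1] treated these auxiliary variables as a cost to be reduced, and their method FSVRG stores four. MiG [7] and VRADA [8] have a similar structure with sharper guarantees. The loopless method ANITA [9] stores three, the smallest number that we know of for an optimal method. Driggs et al. [10] accelerate SARAH using additional sequences, with a worse dependence on $n$. In all these methods, momentum and variance reduction each take their own storage.

Less is known about how much storage is necessary. The lower bound of [13] for SGD assumes independent sampling. Those of [11, 12] allow arbitrary permutations but use a constant step size, and [11] leaves varying step sizes open. They do not exclude a fast one-vector method with long or negative steps. Exact storage bounds are known for stationary resolvent splitting schemes that use each operator once per iteration [14, 15], but these do not cover gradient methods with varying parameters.

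**Contributions:** We prove that the minimum storage is exactly two vectors, in the sense of Definition 1 below.

- We design TVRG, in which a single vector carries both the gradient estimator and the momentum. It has one momentum weight and makes one proximal step per iteration.
- We prove that TVRG has complexity $\mathcal O\big(n\log\log n+(n+\sqrt{n\kappa})\log(2+\frac{LR^2}{n\epsilon})\big)$ in Case 1 and $\mathcal O\big(n\log\log n+\sqrt{nLR^2/\epsilon}\big)$ in Case 2 (Theorems 1 and 2). For $\kappa\ge n$ in Case 1, and throughout Case 2, these are the bounds of VRADA [8]. At high accuracy they match the lower bounds of [6], which allow unlimited memory.
- We prove that one-vector methods need $\epsilon^{-\Omega(1)}$ evaluations, however their coefficients and components are selected (Theorem 3). The exponent has the correct order (Proposition 1).

## 2 Preliminaries

We use the Euclidean norm, and read $\log\log n$ as $1$ for small $n$. For a step size $\eta>0$, let

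$$T_i(x)=x-\eta\nabla f_i(x),\qquad T(x)=x-\eta\nabla f(x),\qquad \mathrm{prox}(y)=\arg\min_x\Big\{g(x)+\frac{\|x-y\|^2}{2\eta}\Big\}.$$

Every convex $L$-smooth function $h$ satisfies [18, Theorem 2.1.5]

$$h(y)\ge h(x)+\langle\nabla h(x),y-x\rangle+\tfrac1{2L}\|\nabla h(x)-\nabla h(y)\|^2, \tag{2}$$

$$\langle\nabla h(x)-\nabla h(y),x-y\rangle\ge\tfrac1L\|\nabla h(x)-\nabla h(y)\|^2. \tag{3}$$

The map $\mathrm{prox}$ is nonexpansive, and so is $T$ when $\eta L\le2$. We have $x=\mathrm{prox}(y)$ if and only if $(y-x)/\eta\in\partial g(x)$. In particular, $x_\star=\mathrm{prox}(T(x_\star))$.

**Definition 1 ($r$-vector method).** *An $r$-vector method stores $r$ vectors in $\mathbb R^d$, initially equal to the starting point. In one operation it may evaluate one gradient $\nabla f_i$, or the proximal operator, at a linear combination of the stored vectors. It then replaces each stored vector by a linear combination of the stored vectors and the answer.*

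Thus we count every vector that survives from one oracle call to the next, including any accumulator used to compute a full gradient. Complexity means the expected number of component gradient evaluations needed to obtain $\mathbb E[\phi(x)]-\phi(x_\star)\le\epsilon$.

## 3 Two-Vector Variance Reduction with Momentum Acceleration

### 3.1 Momentum Acceleration

TVRG starts from $x_0$ and $y_0=T(x_0)$, with epoch counter $s=1$. Iteration $k$ draws $i_k$ uniformly from $\{1,\dots,n\}$ and sets

$$x_k=\mathrm{prox}(y_{k-1}),\qquad \Delta_k=T_{i_k}(x_k)-T_{i_k}(x_{k-1}).$$

An independent coin then selects one of two updates:

$$y_k=\begin{cases}y_{k-1}+\Delta_k&\text{with probability }1-1/m\quad\text{(an ordinary iteration)},\\ T(x_k)+\beta_s\Delta_k&\text{with probability }1/m\quad\text{(a closing iteration)}.\end{cases} \tag{4}$$

A closing iteration ends epoch $s$ and increases $s$ by one. We denote its point $x_k$ by $\widetilde x^s$.

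During ordinary iterations, the difference $T(x_k)-y_k$ has increments of mean zero. SARAH regards this difference as an error and resets it at every full gradient. TVRG instead writes the momentum into it. The next epoch then runs SARAH on an objective tilted by a linear term, and that term needs no storage of its own.

With $\beta_s=0$, rule (4) is a proximal form of loopless SARAH [16, 17]. With $n=m=1$ and $g=0$, it is Nesterov's method. The design draws on two earlier ideas: viewing Nesterov's gradient correction as damping [19], and accelerating through jumps at random times [20].

### 3.2 Momentum Weight

We write the weight in the form used by FISTA [21], $\beta_s=(t_s-1)/t_{s+1}$, and take

$$t_s\equiv t:=\max\{4,\ (\mu\eta m)^{-1/2}\}\ \text{ in Case 1},\qquad t_s=\frac{s+15}{4}\ \text{ in Case 2}. \tag{5}$$

### 3.3 Storage and Per-Iteration Complexity

Algorithm 1 carries out (4) with the operations of Definition 1.

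> **Algorithm 1: TVRG**
>
> **Input:** $x_0$, step size $\eta$, mean epoch length $m\ge1$, weights $\beta_s$.
> **Initialize:** $X=x_0$, $Y=T(x_0)$, $s=1$.
>
> For $k=1,2,\dots$:
>
> 1. Draw $i$ and the coin. Set $(a,b)=(1,1)$ for an ordinary iteration and $(a,b)=(0,\beta_s)$ for a closing one.
> 2. $X\leftarrow aY-b\,T_i(X)$.
> 3. $Y\leftarrow\mathrm{prox}(Y)$.
> 4. $X\leftarrow X+b\,T_i(Y)$.
> 5. If the iteration is closing, do $X\leftarrow X+T_j(Y)/n$ for $j=1,\dots,n$, and then $s\leftarrow s+1$.
> 6. Exchange the names $X$ and $Y$. Now $(X,Y)=(x_k,y_k)$.

For $m=n$, an iteration costs three component gradients in expectation and one proximal step.

### 3.4 Initialization

To obtain $x_0$, take one proximal gradient step of size $1/L$ from the starting point. Put $\omega_j=(2n)^{(9/10)^j}$, and let $\omega_*$ be a large absolute constant. For $j=0,1,\dots$, as long as $\omega_j\ge\omega_*$, run the following *stage*: set $\eta=\omega_j^{-3/4}/L$ and $Y=T(X)$, then perform $n$ ordinary iterations.

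This uses two vectors and $\mathcal O(n\log\log n)$ gradients. In Case 1 the stages can be omitted at the price of a factor $\mathcal O(n^2)$ inside the logarithm.

## 4 Convergence Analysis

The iterates depend only on $\eta f_i$ and $\eta g$. We may therefore *normalize* $\eta=1$, replacing $\phi,L,\mu$ by $\eta\phi,\eta L,\eta\mu$. The notation below, Lemma 1, and the proofs of Theorems 1 and 2 use this normalization.

Fix $G_0\in\partial\phi(x_0)$ and put $y_{-1}=T(x_0)+G_0$, so that $x_0=\mathrm{prox}(y_{-1})$. Define

$$\begin{aligned}
F_k&=\phi(x_k)-\phi(x_\star),&G_k&=y_{k-1}-T(x_k),&c_k&=T(x_k)-y_k,\\
u_k&=x_{k-1}-x_k,&v_k&=y_{k-1}-y_k,&e_k&=\nabla f_{i_k}(x_k)-\nabla f_{i_k}(x_{k-1}),
\end{aligned}$$

and $w_k=u_k+e_k=-\Delta_k$. Then $c_0=0$ and $v_0=G_0$.

Let $\mathbb E_k$ denote expectation over the index and coin of iteration $k$, given the past. The quantities $x_k,u_k,G_k,F_k$ are fixed under this conditioning. Write $\bar w_k=\mathbb E_kw_k$ and $\bar e_k=\mathbb E_ke_k$. The definitions and (4) give

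$$G_k\in\partial\phi(x_k),\qquad \bar w_k=T(x_{k-1})-T(x_k)=c_{k-1}+G_k, \tag{6}$$

$$(c_k,v_k)=\begin{cases}(w_k-G_k,\ w_k)&\text{if ordinary},\\(\beta_sw_k,\ \beta_sw_k+G_k)&\text{if closing}.\end{cases} \tag{7}$$

Nonexpansiveness of $\mathrm{prox}$ and (3) give

$$\|u_k\|\le\|v_{k-1}\|,\qquad \|w_k\|^2\le\|u_k\|^2-(2/L-1)\|e_k\|^2. \tag{8}$$

Set $a_s=(t_s-1)(t_s+t_{s+1}/2)$. With $s$ the epoch counter after iteration $k$, our potential is

$$\Psi_k=\frac12\|z_k\|^2+\frac{(mt_s)^2}{4}\|v_k\|^2+ma_sF_k,\qquad z_k=T(x_k)-T(x_\star)-mt_sc_k.$$

**Lemma 1.** *Let $\eta=1$ and $L\le1/12$, and suppose that $4\le t_s\le t_{s+1}\le t_s+1/4$ for all $s$. If iteration $k$ begins in epoch $s$, then*

$$\mathbb E_k\Psi_k\le\Psi_{k-1}-(t_s+a_s-a_{s+1})F_k-\frac{mt_s^2}{16}\|G_k\|^2-\frac{mt_s}{4}\,\mathbb E_k\|w_k\|^2.$$

**Lemma 2.** *In the original units, the initialization returns a point $x_0$ with a subgradient $G_0\in\partial\phi(x_0)$ such that $\mathbb E\|x_0-x_\star\|^2\le4R^2$ and $\mathbb E\|G_0\|^2\le(\omega_*LR/n)^2$.*

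Both lemmas are proved in the Appendix. In the original units, define

$$B^2=\mathbb E\big(\|x_0-x_\star\|+\eta m\|G_0\|\big)^2.$$

Lemma 2 gives $B=\mathcal O(R)$ when $m=n$ and $\eta=1/(12L)$.

Under the conditions of Lemma 1, we have $t_s^2\le a_s\le\frac32t_s^2$. Using also $F_0\le\|G_0\|\|x_0-x_\star\|$, we obtain

$$\mathbb E\Psi_0\le t_1^2B^2,\qquad \Psi_k\ge mt_s^2F_k. \tag{9}$$

### 4.1 Convergence Properties for Case 1

**Theorem 1 (Strongly Convex).** *Let $\phi$ be $\mu$-strongly convex, let $\eta\le1/(12L)$, and take $t$ from (5). Then*

$$\mathbb E[\phi(x_k)]-\phi(x_\star)\le\frac{B^2}{\eta m}\Big(1+\frac1{8mt}\Big)^{-k}.$$

*For $m=n$ and $\eta=1/(12L)$, the complexity of TVRG is*

$$\mathcal O\Big(n\log\log n+(n+\sqrt{n\kappa})\log\big(2+\tfrac{LR^2}{n\epsilon}\big)\Big).$$

*Proof.* By (7), both $\|c_k\|$ and $\|v_k\|$ are at most $\|w_k\|+\|G_k\|$. Strong convexity and (5) give

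$$\|T(x_k)-T(x_\star)\|^2\le\|x_k-x_\star\|^2\le2F_k/\mu\le2mt^2F_k.$$

Hence, using $t\ge4$ in the second line,

$$\begin{aligned}
\mathbb E_k\Psi_k&\le\tfrac92mt^2F_k+2m^2t^2\big(\|G_k\|^2+\mathbb E_k\|w_k\|^2\big)\\
&\le8mt\Big(tF_k+\frac{mt^2}{16}\|G_k\|^2+\frac{mt}4\mathbb E_k\|w_k\|^2\Big).
\end{aligned}$$

Since $a_s$ is constant, Lemma 1 yields $(1+\frac1{8mt})\mathbb E_k\Psi_k\le\Psi_{k-1}$. The first claim follows from (9). The second follows from $mt=\mathcal O(n+\sqrt{n\kappa})$ and Lemma 2. ∎

**Remark 1.** When $n\gg\kappa$, Hannah et al. [22] save a factor $\log(n/\kappa)$ without momentum. Two vectors suffice for this too. Take $\eta L=\sqrt{\kappa/n}\le1/2$ and use $F_0\le\|G_0\|^2/(2\mu)$ in inequality (21) of the Appendix. Each stage of $n$ ordinary iterations then multiplies $\mathbb E\|G\|^2$ by at most $14\sqrt{\kappa/n}$.

### 4.2 Convergence Properties for Case 2

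**Theorem 2 (Non-Strongly Convex).** *Let $\eta\le1/(12L)$ and $t_s=(s+15)/4$. Then*

$$\mathbb E[\phi(\widetilde x^S)]-\phi(x_\star)\le\frac{256B^2}{\eta m(S+16)^2}.$$

*For $m=n$ and $\eta=1/(12L)$, the complexity of TVRG is $\mathcal O\big(n\log\log n+\sqrt{nLR^2/\epsilon}\big)$.*

*Proof.* Here $a_{s+1}-a_s=(3t_s-1)/4\le t_s$. By Lemma 1, $\Psi_k$ is a nonnegative supermartingale. Apply optional stopping at the end of epoch $S$, which is almost surely finite. With (9), this gives

$$mt_{S+1}^2\,\mathbb E[\phi(\widetilde x^S)-\phi(x_\star)]\le16B^2.$$

Since $t_{S+1}=(S+16)/4$, the first claim follows. An epoch costs $3n$ gradients in expectation when $m=n$, so Lemma 2 gives the second. ∎

## 5 Lower Bound for One Vector

We now take $g=0$ and two components $f_+,f_-$. Auxiliary symbols in this section are independent of those in Section 4. Every run of a one-vector method from the origin has the form

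$$x_0=0,\qquad x_{k+1}=a_kx_k+b_k\nabla f_{\sigma_k}(c_kx_k)\quad(0\le k<N), \tag{10}$$

where $a_k,b_k,c_k\in\mathbb R$ and $\sigma_k\in\{+1,-1\}$.

For $0<\delta\le1/2$, let $\mathcal F_\delta$ be the class of pairs $f_\pm\in C^\infty$ such that

$$(1-\delta)I\preceq\nabla^2f_\pm\preceq(1+\delta)I,\qquad \|\nabla f_\pm(x_\star)\|\le\|x_\star\|,\qquad x_\star\ne0.$$

**Theorem 3 (One Vector).** *There is an absolute constant $C$ with the following property. For every $\delta\in(0,1/2]$ and $N\ge2$, there is a pair in $\mathcal F_\delta$ of dimension $\mathcal O(\log^2N)$ such that, for every run (10) and every $\hat x$ in the span of its $N$ gradients,*

$$\|\hat x-x_\star\|\ge N^{-C\log(1/\delta)}\|x_\star\|.$$

The pair is fixed before the run is chosen. The theorem therefore covers adaptive and randomized rules, as well as rules that know the functions. The span contains all the iterates, so averaging or extrapolating the output does not help.

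By strong convexity and smoothness, reducing the objective gap by a factor $\epsilon$ takes $\epsilon^{-\Omega(1)}$ evaluations for each fixed $\delta$. The same holds for every $n\ge2$. Take $\lceil n/2\rceil$ copies of $f_+$ and $\lfloor n/2\rfloor$ copies of $f_-$, scaled by factors in $[3/4,3/2]$ so that their average is $f$. These factors are absorbed into $b_k$.

As in other lower bounds [6, 23], the instance reveals its coordinates level by level. Here a level can be changed only while the query point is correct on the earlier levels, and the change itself disturbs them. We show that the time needed doubles with each level, as in the Tower of Hanoi.

### 5.1 The Hard Instance

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Put $\mathbf e=(1,0,0)$. For $\sigma=\pm1$, fix smooth compactly supported functions $\alpha_\sigma,\psi_\sigma$ on $\mathbb R^3$ with

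$$\begin{aligned}
\alpha_\sigma(u,v,w)&=u+\sigma v&&\text{if }\|(u,v,w)\|<1,\\
\psi_\sigma(u,v,w)&=w\Big(\frac{\sigma v}{u}-\frac{v^2}{2u^2}\Big)&&\text{if }\|(u,v,w)-\mathbf e\|<\tfrac12.
\end{aligned}$$

In Sections 5.1 and 5.2, the constants in $\mathcal O(\cdot)$ depend only on these fixed functions. We choose a small absolute constant $\nu>0$, then a large absolute constant $K_0\ge1/\nu$. Set

$$K=K_0/\delta,\qquad D=\lceil\log_2N\rceil+1,\qquad r_\ell=K^{-3\ell}.$$

The variable $x$ has one block $x_\gamma\in\mathbb R^3$ for each pair $\gamma=(p,\ell)$ with $0\le p<\ell\le D+1$. For this block, put

$$\theta_\gamma=K^{-(\ell-p)},\qquad A_\gamma=\theta_\gamma r_p,\qquad x^\circ_\gamma=A_\gamma\mathbf e.$$

Then $\theta_\gamma\le\nu$, $r_\ell=\theta_\gamma^2A_\gamma$ and $\|x^\circ\|\le1$.

Let $\Pi_\ell$ project onto the blocks whose second index is at most $\ell$, so that $\Pi_0=0$. Define the *gate*

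$$\chi_\ell(x)=\chi\big(\|\Pi_\ell(x-x^\circ)\|/r_\ell\big).$$

It is smooth, with $\|\nabla\chi_\ell\|=\mathcal O(r_\ell^{-1})$ and $\|\nabla^2\chi_\ell\|=\mathcal O(r_\ell^{-2})$.

Call $x$ *$\ell$-deep* if $\|\Pi_\ell(x-x^\circ)\|<r_\ell$. If $x$ is not $\ell$-deep, then $\chi_\ell$ and all its derivatives vanish at $x$. If $x$ is $\ell$-deep and $p<\ell$, then $x$ is $p$-deep and $\chi_p=1$ near $x$. Consequently, at any point at most one gate has a nonzero derivative.

Define

$$H^\gamma_\sigma(\zeta)=\theta_\gamma r_p^2\,\alpha_\sigma(\zeta/r_p)+\theta_\gamma A_\gamma^2\,\psi_\sigma(\zeta/A_\gamma),$$

$$h_\sigma(x)=\sum_{\gamma=(p,\ell)}\chi_p(x)H_\sigma^\gamma(x_\gamma),\qquad f_\sigma(x)=\tfrac12\|x\|^2-h_\sigma(x).$$

**Lemma 3.** *The pair $f_\pm$ belongs to $\mathcal F_\delta$, and $x_\star=x^\circ$. Fix a block $\gamma=(p,\ell)$, and write $\theta=\theta_\gamma$ and $x_\gamma=A_\gamma(u,v,w)$. The corresponding block of the gradient satisfies*

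$$\nabla_\gamma h_\sigma(x)=A_\gamma\,\chi_p(x)\,\Gamma,\qquad\|\Gamma\|=\mathcal O(1). \tag{11}$$

*If also $\|(u,v,w)-\mathbf e\|<1/2$, then, with $\pi=v/u$,*

$$\Gamma=\Big(1+\mathcal O(\theta),\ \ \sigma+\mathcal O(\theta),\ \ \theta\big[\sigma\pi-\pi^2/2+\mathcal O(\theta)\big]\Big). \tag{12}$$

*Proof.* The value, gradient and Hessian of $H^\gamma_\sigma$ are $\mathcal O(\theta_\gamma r_p^2)$, $\mathcal O(\theta_\gamma r_p)$ and $\mathcal O(\theta_\gamma)$, respectively. The terms of $\nabla^2h_\sigma$ in which no gate is differentiated form a block diagonal matrix of norm $\mathcal O(1/K)$. The other terms involve a single value of $p$, so their total norm is $\mathcal O(\sum_{\ell>p}K^{-(\ell-p)})=\mathcal O(1/K)$. Hence $\|\nabla^2h_\sigma\|\le\delta$.

All gates equal $1$ near $x^\circ$, and $\nabla\psi_\sigma(\mathbf e)=0$. Therefore $\nabla_\gamma f_\sigma(x^\circ)=A_\gamma(0,-\sigma,0)$. This shows that $x_\star=x^\circ$ and $\|\nabla f_\pm(x_\star)\|=\|x_\star\|$.

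Differentiating $H^\gamma_\sigma$ contributes

$$A_\gamma\chi_p(x)\big[\nabla\alpha_\sigma(\theta u,\theta v,\theta w)+\theta\nabla\psi_\sigma(u,v,w)\big]$$

to $\nabla_\gamma h_\sigma(x)$. Any other contribution comes from differentiating one gate $\chi_{p'}$ with $p'\ge\ell$, and has total norm $\mathcal O(r_{p'})=\mathcal O(\theta^2A_\gamma)$. It is nonzero only if $x$ is $\ell$-deep, in which case $\chi_p(x)=1$. This proves (11) and (12). ∎

### 5.2 Proof of Theorem 3

Let $q_k=c_kx_k$ be the query points. We will show that none of them is $D$-deep.

For fixed signs, this conclusion defines a closed set of coefficients in (10), so it suffices to prove it on a dense set. We may thus assume that $c_k\ne0$ and $a_k/c_k+b_k\ne0$ for all $k$. Since

$$q_{k+1}=c_{k+1}(a_k/c_k+b_k)\,q_k-c_{k+1}b_k\nabla h_{\sigma_k}(q_k),$$

there are real numbers $Q_k\ne0$ and $\lambda_k$ such that

$$Q_{k+1}q_{k+1}=Q_kq_k+\lambda_k\nabla h_{\sigma_k}(q_k),\qquad q_0=0. \tag{13}$$

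Call a time $k$ $\ell$-deep if $q_k$ is $\ell$-deep. For a block $\gamma=(p,\ell)$, put

$$Z_k=(U_k,V_k,W_k)=Q_k(q_k)_\gamma/A_\gamma,\qquad s_k=\lambda_k\chi_p(q_k).$$

By Lemma 3 and the identity $r_\ell=\theta_\gamma^2A_\gamma$,

$$Z_{k+1}=Z_k+s_k\Gamma_k,\qquad\text{and}\qquad\|Z_k-Q_k\mathbf e\|\le\theta_\gamma^2|Q_k|\ \text{ if $k$ is $\ell$-deep}. \tag{14}$$

In particular, $Z$ changes only at $p$-deep times.

**Lemma 4.** *Let $0\le\ell\le D$, and let $j\le k$ be $\ell$-deep times with $k-j<2^\ell$. Then*

$$\text{(i)}\ \ |Q_k-Q_j|\le\frac{|Q_j|}{100},\qquad\qquad\text{(ii)}\ \sum_{\substack{j\le a<k\\ a\ \ell\text{-deep}}}|\lambda_a|\le\nu|Q_j|.$$

*Proof.* For $\ell=0$ we have $j=k$, and there is nothing to prove. Let $\ell\ge1$, and assume the lemma for all smaller levels. We first establish the following claim.

*Claim. If $p<\ell$, and $j<k$ are $\ell$-deep times with $k-j<2^{p+1}$, then (i) holds and $|\lambda_j|=\mathcal O(K^{-(\ell-p)/2})|Q_j|$.*

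Work in the block $\gamma=(p,\ell)$, and write $\theta=\theta_\gamma$.

*Step 1: the two halves of the interval.* Split $\{j,\dots,k\}$ into two nonempty intervals, each with at most $2^p$ elements. Let $J_1\ni j$ and $J_2\ni k$ be their sets of $p$-deep times. Put $b=\max J_1$ and $b'=\min J_2$. The lemma at level $p$ gives

$$|Q_a/Q_j-1|\le\tfrac1{100}\ \ (a\in J_1),\qquad |Q_k/Q_a-1|\le\tfrac1{100}\ \ (a\in J_2),$$

$$\sum_{a\in J_1,\,a<b}|s_a|\le\nu|Q_j|,\qquad\sum_{a\in J_2,\,a<k}|s_a|\le\nu|Q_{b'}|\le2\nu|Q_k|.$$

Apply (14) forwards from $j$ and backwards from $k$, using only $\|\Gamma_a\|=\mathcal O(1)$. We obtain

$$Z_a=Q_j(\mathbf e+\mathcal O(\nu))\ \ (a\in J_1),\qquad Z_a=Q_k(\mathbf e+\mathcal O(\nu))\ \ (a\in J_2). \tag{15}$$

For small $\nu$, it follows that $\|Z_a/Q_a-\mathbf e\|<1/2$ on $J_1\cup J_2$. Thus (12) applies at all these times.

*Step 2: the step between the halves.* We have $Z_{b'}-Z_b=s_b\Gamma_b$. By (12) and (15), the second coordinate of this identity gives $|s_b|=\mathcal O(\nu)(|Q_j|+|Q_k|)$. The first coordinate then gives

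$$|Q_k-Q_j|=\mathcal O(\nu)(|Q_j|+|Q_k|).$$

Hence $Q_k=Q_j(1+\mathcal O(\nu))$, which proves (i) for small $\nu$.

Divide all $Q_a$ and $\lambda_a$ by $Q_j$, which preserves (13). We now have

$$Z_a=\mathbf e+\mathcal O(\nu)\ \ (j\le a\le k),\qquad\sum_{j\le a<k}|s_a|=\mathcal O(\nu). \tag{16}$$

*Step 3: a nearly monotone quantity.* Define

$$I_a=\frac{V_a^2}{2U_a}-\frac{W_a}{\theta}.$$

Fix a $p$-deep time $a\in[j,k)$. Write $\pi=V_a/U_a$, and let $\Delta$ denote the increment from $a$ to $a+1$. Direct expansion gives

$$\Delta\Big(\frac{V^2}{2U}\Big)=\pi\,\Delta V-\frac{\pi^2}2\Delta U+\frac{(\Delta V-\pi\Delta U)^2}{2U_{a+1}}.$$

By (12), both $\pi\Delta V-\frac{\pi^2}2\Delta U$ and $\Delta W/\theta$ equal $s_a(\sigma_a\pi-\pi^2/2+\mathcal O(\theta))$. Moreover, $\Delta V-\pi\Delta U=s_a(\sigma_a+\mathcal O(\nu))$. Therefore

$$I_{a+1}-I_a\ge s_a^2/4-\mathcal O(\theta)|s_a|.$$

This also holds at the other times, where $s_a=0$. At the endpoints, (14) gives $|I_j|+|I_k|=\mathcal O(\theta)$. Summing and using (16), we get $s_j^2=\mathcal O(\theta)$. Finally, $s_j=\lambda_j$ because $j$ is $\ell$-deep. The claim is proved.

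We now finish the induction. The case $j=k$ is trivial, and otherwise the claim with $p=\ell-1$ gives (i).

For (ii), let $a<a'$ be consecutive $\ell$-deep times in $[j,k]$. Choose $p$ with $2^p\le a'-a<2^{p+1}$, so that $p<\ell$. Apply the claim to $(a,a')$ and (i) to $(j,a)$. For large $K_0$,

$$|\lambda_a|\le\mathcal O(K^{-(\ell-p)/2})|Q_j|\le\nu2^{-(\ell-p)}|Q_j|\le\nu\,\frac{a'-a}{2^\ell}\,|Q_j|.$$

Summing over consecutive pairs proves (ii). ∎

*Proof of Theorem 3.* Suppose that a time $k<N$ is $D$-deep. Let $j\le k$ be the first $(D-1)$-deep time, and use the block $(D-1,D)$. Then $Z_j=Z_0=0$.

Since $k-j<N\le2^{D-1}$, Lemma 4 at level $D-1$ and (14) give

$$\|Z_k\|=\mathcal O(\nu)|Q_j|=\mathcal O(\nu)|Q_k|.$$

But (14) also gives $\|Z_k\|\ge|Q_k|/2$. For small $\nu$, this contradicts $Q_k\ne0$.

Thus no query point of any run (10) is $D$-deep. By (11) and induction, the block $(D,D+1)$ vanishes in every iterate and every gradient. Hence

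$$\|\hat x-x_\star\|\ge A_{(D,D+1)}=K^{-3D-1}\ge N^{-10\log_2K}\|x_\star\|.$$

Since $\log_2K=\mathcal O(\log(1/\delta))$ and $d=3\binom{D+2}2$, the theorem follows. ∎

### 5.3 Tightness of the Exponent

The exponent in Theorem 3 must grow as $\delta\to0$, because long and negative steps can make a one-vector method faster than any fixed power of $N$ once $\delta$ is small enough. The next proof uses recursive uncomputation, an idea from reversible computing [24].

**Proposition 1.** *For every $\delta\in(0,1/2]$ and $k\ge1$, there is a predetermined one-vector method with $2^{k+1}-2$ gradient evaluations whose output satisfies $\|x-x_\star\|\le2\delta^k\|x_\star\|$ on all of $\mathcal F_\delta$.*

*Proof.* By scaling, assume that $\|x_\star\|=1$. Put $h_\sigma=\frac12\|x\|^2-f_\sigma$. The maps $\nabla h_\sigma$ are $\delta$-Lipschitz, and are bounded at the origin uniformly over the class. Define $z_0=0$ and $z_{j+1}=\frac12(\nabla h_+(z_j)+\nabla h_-(z_j))$. Then $\|z_j-x_\star\|\le\delta^j$.

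We claim that, for each real $\lambda$, the map $x\mapsto x+\lambda z_j$ can be approximated arbitrarily well with $2^{j+1}-2$ evaluations, uniformly over bounded $x$ and over the class. This is trivial for $j=0$. For $j+1$, perform the following operations:

1. Multiply $x$ by $\varepsilon$, and add $z_j$.
2. Apply $x\leftarrow x+\frac{\varepsilon\lambda}2\nabla h_\sigma(x)$ once for each sign $\sigma$.
3. Subtract $z_j$, and divide by $\varepsilon$.

With exact translations, the result is $x+\lambda z_{j+1}+\mathcal O(\varepsilon)$. Fix a small $\varepsilon$, and then replace the two translations by sufficiently accurate programs from the induction hypothesis. The cost is $2(2^{j+1}-2)+2=2^{j+2}-2$, which proves the claim.

To finish, take $x=0$, $\lambda=1$, $j=k$, and approximation error at most $\delta^k$. ∎

## 6 Discussion and Conclusion

The effort to remove auxiliary variables from accelerated methods, pursued in [1, 7, 9], can go as far as two vectors and no further. With one vector, the worst-case error decreases only polynomially. With two, TVRG attains the accelerated complexities that are optimal at high accuracy even with unlimited memory. Momentum therefore needs no storage beyond what linear convergence already requires.

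Our model counts vectors under linear updates. It does not address coordinatewise encodings or memory measured in bits. We have not optimized the constants, which are large in the initialization and in Theorem 3, and we have not tested TVRG empirically. The exact one-vector exponent for large condition numbers remains open.

## APPENDIX: Proofs of Lemmas 1 and 2

### Proof of Lemma 1

Drop the index $k$ from $u,w,e,G,F$, and put

$$\tau=mt_s,\quad\tau'=mt_{s+1},\quad p=T(x_k)-T(x_\star),\quad W=\mathbb E_k\|w\|^2,\quad\sigma^2=\mathbb E_k\|e\|^2.$$

Then $\tau\ge4m\ge4$ and $\tau'\le\frac{17}{16}\tau$. Also,

$$\tau'\beta_s=\tau-m,\qquad m^2a_s=(\tau-m)(\tau+\tau'/2)\le\tfrac32\tau^2.$$

We bound the change in each of the three terms of $\Psi$.

*The first term.* By (6), $z:=z_{k-1}=p-(\tau-1)\bar w+\tau G$. By (7),

$$z_k=\begin{cases}z-\bar w-\tau(w-\bar w)&\text{if ordinary},\\ z+(m-1)\bar w-\tau G-(\tau-m)(w-\bar w)&\text{if closing}.\end{cases}$$

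The vector $w-\bar w=e-\bar e$ is independent of the coin, has mean zero, and has second moment at most $\sigma^2$. Therefore

$$\frac m2\big(\mathbb E_k\|z_k\|^2-\|z\|^2\big)\le-\tau\langle G,z\rangle+\frac{m-1}2\|\bar w\|^2+\frac12\|(m-1)\bar w-\tau G\|^2+\frac{m\tau^2}2\sigma^2.$$

Substituting $z$ and using $\|\bar w\|^2\le W$, we bound the right side by

$$-\tau\langle G,p\rangle+\tau(\tau-m)\langle G,\bar w\rangle-\frac{\tau^2}2\|G\|^2+\frac{m^2}2W+\frac{m\tau^2}2\sigma^2. \tag{17}$$

Let $q=\nabla f(x_k)-\nabla f(x_\star)$. Inequality (2) and convexity of $g$ give $\langle G,x_k-x_\star\rangle\ge F+\|q\|^2/(2L)$. Since $p=x_k-x_\star-q$, Young's inequality yields

$$\langle G,p\rangle\ge F-\tfrac L2\|G\|^2. \tag{18}$$

*The second term.* By (7), its new value is $\frac14\tau^2\|w\|^2$ after an ordinary iteration and $\frac14\|(\tau-m)w+\tau'G\|^2$ after a closing one. By (8), $W-\|v_{k-1}\|^2\le-(2/L-1)\sigma^2$. So $m$ times its expected change is at most

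$$-\frac{m\tau^2}4\Big(\frac2L-1\Big)\sigma^2-\frac{m(2\tau-m)}4W+\frac{\tau'(\tau-m)}2\langle G,\bar w\rangle+\frac{\tau'^2}4\|G\|^2. \tag{19}$$

*The third term.* Convexity gives $F-F_{k-1}\le-\langle G,u\rangle$. So $m$ times its expected change is at most

$$-m^2a_s\langle G,u\rangle+m(a_{s+1}-a_s)F. \tag{20}$$

Add (17), (19) and (20), and apply (18). The remaining inner products sum to

$$m^2a_s\langle G,\bar w-u\rangle=m^2a_s\langle G,\bar e\rangle\le\tfrac32\tau^2\|G\|\sigma\le\tfrac18\tau^2\|G\|^2+\tfrac92\tau^2\sigma^2.$$

Collecting coefficients, with $L\le1/12$ and $\tau\ge4m\ge4$, we get

$$\begin{aligned}
\|G\|^2:&\quad\frac{\tau L}2-\frac{\tau^2}2+\frac{\tau'^2}4+\frac{\tau^2}8\le\tau^2\Big(\frac1{96}-\frac12+\frac{289}{1024}+\frac18\Big)\le-\frac{\tau^2}{16},\\
\sigma^2:&\quad m\tau^2\Big(\frac34-\frac1{2L}\Big)+\frac92\tau^2\le0,\\
W:&\quad\frac{3m^2}4-\frac{m\tau}2\le-\frac{m\tau}4,\\
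F:&\quad-m(t_s+a_s-a_{s+1}).
\end{aligned}$$

Dividing by $m$ proves the lemma. ∎

### Proof of Lemma 2

Consider one stage, with iterates $x_0,\dots,x_n$. Normalize $\eta=1$, so that $L\le1/2$. All its iterations are ordinary, so (7) and (8) give

$$\|v_k\|^2\le\|u_k\|^2-\|e_k\|^2/L\le\|v_{k-1}\|^2-\|e_k\|^2/L.$$

Hence $\sum_k\|e_k\|^2\le L\|G_0\|^2$, and $\|v_n\|\le\|u_k\|$ for $1\le k\le n$.

By (6) and (7), $c_k=c_{k-1}+e_k-\bar e_k$ is a martingale starting at zero. Therefore $\mathbb E\|c_k\|^2\le L\,\mathbb E\|G_0\|^2$.

Next, $G_k=u_k+\bar e_k-c_{k-1}$ and $\|\bar e_k\|\le\|u_k\|/2$, so

$$F_k-F_{k-1}\le-\langle G_k,u_k\rangle\le-\tfrac14\|u_k\|^2+\|c_{k-1}\|^2.$$

Summation gives $\mathbb E\|v_n\|^2\le4\,\mathbb EF_0/n+4L\,\mathbb E\|G_0\|^2$. Since $G_n=v_n-c_n$, we obtain, in the original units,

$$\mathbb E\|G_n\|^2\le\frac{8\,\mathbb EF_0}{\eta n}+10\eta L\,\mathbb E\|G_0\|^2. \tag{21}$$

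In normalized units, $x_k=\mathrm{prox}(T(x_{k-1})-c_{k-1})$. Thus $\|x_k-x_\star\|\le\|x_{k-1}-x_\star\|+\|c_{k-1}\|$. By Minkowski's inequality, again in the original units,

$$\big(\mathbb E\|x_n-x_\star\|^2\big)^{1/2}\le\big(\mathbb E\|x_0-x_\star\|^2\big)^{1/2}+n\eta\sqrt{\eta L}\,\big(\mathbb E\|G_0\|^2\big)^{1/2}. \tag{22}$$

Choose $\omega_*$ so large that $\omega_*^{1/20}\ge26$ and $\sum_{i\ge0}\omega_*^{-(10/9)^i/8}\le1$. Then every stage has $\eta L\le1/2$, and $\sum_j\omega_j^{-1/8}\le1$ over the stages that are run.

Let $\rho_j$ and $\gamma_j$ be the root mean square distance to $x_\star$ and subgradient norm after $j$ stages. We show by induction that

$$\rho_j\le R\Big(1+\sum_{i<j}\omega_i^{-1/8}\Big)\le2R,\qquad\gamma_j\le\omega_jLR/n.$$

The first proximal gradient step takes the starting point $\bar x$ to a point $x$ with $\|x-x_\star\|\le R$. The subgradient $L(T(\bar x)-T(x))\in\partial\phi(x)$ has norm at most $2LR$. This proves the case $j=0$.

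For the induction step, (22) gives $\rho_{j+1}\le\rho_j+\omega_j^{-1/8}R$. Since $\mathbb EF_0\le\rho_j\gamma_j$, inequality (21) gives

$$\gamma_{j+1}^2\le\big(16\omega_j^{7/4}+10\omega_j^{5/4}\big)(LR/n)^2\le\omega_j^{9/5}(LR/n)^2=(\omega_{j+1}LR/n)^2.$$

The procedure stops when $\omega_j<\omega_*$, which proves the lemma. ∎

## References

[1] F. Shang, Y. Liu, J. Cheng, and J. Zhuo. Fast stochastic variance reduced gradient method with momentum acceleration for machine learning. arXiv:1703.07948, 2017.

[2] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

[3] A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NIPS*, 2014.

[4] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

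[5] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

[6] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

[7] K. Zhou, F. Shang, and J. Cheng. A simple stochastic variance reduced algorithm with fast convergence rates. *ICML*, 2018.

[8] C. Song, Y. Jiang, and Y. Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. *NeurIPS*, 2020.

[9] Z. Li. ANITA: An optimal loopless accelerated variance-reduced gradient method. arXiv:2103.11333, 2021.

[10] D. Driggs, M. J. Ehrhardt, and C.-B. Schönlieb. Accelerating variance-reduced stochastic gradient methods. *Math. Program.*, 2022.

[11] S. Rajput, K. Lee, and D. Papailiopoulos. Permutation-based SGD: Is random optimal? *ICLR*, 2022.

[12] J. Cha, J. Lee, and C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. *ICML*, 2023.

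[13] P. H. Nguyen, L. M. Nguyen, and M. van Dijk. Tight dimension independent lower bound on the expected convergence rate for diminishing step sizes in SGD. *NeurIPS*, 2019.

[14] E. K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Math. Program.*, 2020.

[15] Y. Malitsky and M. K. Tam. Resolvent splitting for sums of monotone operators with minimal lifting. *Math. Program.*, 2023.

[16] B. Li, M. Ma, and G. B. Giannakis. On the convergence of SARAH and beyond. *AISTATS*, 2020.

[17] Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

[18] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[19] B. Shi, S. S. Du, M. I. Jordan, and W. J. Su. Understanding the acceleration phenomenon via high-resolution differential equations. *Math. Program.*, 2022.

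[20] M. Even et al. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. *NeurIPS*, 2021.

[21] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.

[22] R. Hannah, Y. Liu, D. O'Connor, and W. Yin. Breaking the span assumption yields fast finite-sum minimization. *NeurIPS*, 2018.

[23] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[24] C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.*, 1989.
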